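# SlacksAndLadders: The Smoothed Complexity of Approximately Optimal Algorithm Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much solver time is needed to find an $(\varepsilon,\delta)$-optimal configuration when runtimes carry multiplicative noise. The cost of LeapsAndBounds (Weisz et al., 2018) scales as $1/(\varepsilon^2\delta)$ unless the runtimes have small variance, and this rate is optimal in the worst case. We show that noise breaks the worst-case lower bound, and we determine the rate that replaces it. For every noise factor with finite variance whose logarithm has a log-concave density, we prove upper and lower bounds that match up to a constant depending only on a bound on that variance. The underlying runtimes are arbitrary. For $\varepsilon$ below the noise level, $\varepsilon^{-2}$ becomes $\varepsilon^{-3/2}$ under uniform noise, $\varepsilon^{-1}$ under exponential noise, and $\varepsilon^{-1+o(1)}$ under log-normal noise. Below an explicit threshold the cost stops growing, so even $\varepsilon=0$ is feasible. One algorithm attains all these rates. It is not told the noise distribution and remains correct without noise. In contrast, LeapsAndBounds provably keeps its $1/(\varepsilon^2\delta)$ cost under each of these noise distributions.

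## 1 Introduction

A configurator chooses among $n$ configurations of a solver by running them, with timeouts, on random problem instances. It should return a configuration that is fast on average, and spend little time finding it. Since runtimes may be heavy-tailed, Kleinberg et al. (2017) ask for an $(\varepsilon,\delta)$-optimal configuration: after capping its slowest $\delta$ fraction of runs, its mean runtime must be within a factor $1+\varepsilon$ of the best mean, $\mathrm{OPT}$. They prove that this takes $\Omega(n\,\mathrm{OPT}/(\varepsilon^2\delta))$ time in the worst case, and match the bound up to a logarithmic factor.

Weisz et al. (2018) reduced that factor with LeapsAndBounds. They also showed that $\varepsilon^{-2}$ improves to $\varepsilon^{-1}$ when the variance of the runtimes is small. They left open how to compete with the best mean capped at an arbitrary tail probability $\delta'<\delta$. CapsAndRuns (Weisz et al., 2019) does this for $\delta'=\delta/2$. It also benefits from large gaps between configurations, as do the anytime method of Kleinberg et al. (2019) and ImpatientCapsAndRuns (Weisz et al., 2020). When the configurations are close to each other and rare hard instances make the variance large, all these bounds remain of order $1/(\varepsilon^2\delta)$.

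We show that even this case is easier than the lower bound suggests, provided the runtime on a fixed instance is not perfectly repeatable. Timings fluctuate, and randomized solvers depend on their seeds. Their runtimes on a fixed instance are often modeled as exponential (Hoos & Stützle, 2004) or log-normal (Eggensperger et al., 2018). In the spirit of smoothed analysis (Spielman & Teng, 2004), we let an adversary choose the runtimes and then multiply them by noise. (Gupta & Roughgarden (2017) use smoothing for a different purpose, to make online algorithm selection over a continuous parameter learnable.)

Our main contribution is the minimax cost of configuration in this model, with no logarithmic gap, as a function of $n$, $\varepsilon$, $\delta$, $\delta'$, the failure probability and the noise distribution. The upper bound is attained by a new algorithm, SlacksAndLadders. Noise increases the variance, so the improvement has a different source from that of LeapsAndBounds: noise spreads out the slow runs, capping then lowers the mean by a definite amount, and this slack can absorb estimation error. We also show that the rate $\varepsilon^{-3/2}$ survives when the adversary chooses a different bounded noise density for every instance.

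Section 2 defines the model and states the rates. The algorithm is given in Section 3 and analyzed on arbitrary problems in Section 4. Section 5 specializes the analysis to noisy runtimes, Section 6 proves the lower bounds, and Section 7 concludes. The standard facts (T1)–(T5) used in the proofs are stated in Appendix A.

## 2 Problem Statement

We use the model of Weisz et al. (2018). There are $n\ge2$ configurations and a distribution $\Gamma$ over instances, which include any random seeds. Configuration $i$ needs time $R(i,j)\in[\kappa_0,\infty]$ on instance $j$, where $\kappa_0>0$ is known. A run with timeout $T$ costs $\min\{R(i,j),T\}$. It reveals this value and whether the run finished. Algorithms may sample instances from $\Gamma$, and learn about them only through runs.

Fix a configuration $i$, which we often omit from the notation. For $J\sim\Gamma$, let $Q=R(i,J)-\kappa_0$ be the *net runtime*, and put
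$$\mu(t)=\mathbb E\min\{Q,t\},\qquad \nu(t)=\mathbb E\big[\min\{Q,t\}^2\big],\qquad t_\alpha=\inf\{t\ge0:\Pr(Q>t)\le\alpha\}.$$
We always have $\Pr(Q\ge t_\alpha)\ge\alpha$. Hence, for finite $0\le t\le t'\le t_\alpha$,
$$\mu(t)\ge\alpha t,\qquad \nu(t)\ge\alpha t^2,\qquad \mu(t')-\mu(t)\ge\alpha(t'-t).\tag{1}$$
Let $R^\alpha(i)=\kappa_0+\mu(t_\alpha)$ be the mean runtime capped at tail probability $\alpha$, and let $\mathrm{OPT}_\alpha=\min_iR^\alpha(i)$. Thus $\mathrm{OPT}_0=\mathrm{OPT}$.

**Definition 1.** Given $\varepsilon\in[0,1/3]$ and $0\le\delta'<\delta<1$, configuration $i$ is *acceptable* if $R^\delta(i)\le(1+\varepsilon)\mathrm{OPT}_{\delta'}$.

For $\delta'=0$ this is $(\varepsilon,\delta)$-optimality, and for $\delta'=\delta/2$ it is the criterion of CapsAndRuns. We write $g=(\delta-\delta')/\delta$, assume $\mathrm{OPT}_{\delta'}<\infty$, and fix a failure probability $\zeta\in(0,1/8]$.

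**Definition 2.** Fix $K\ge1$. A random variable $Z>0$ is *admissible* if $\mathbb EZ=1$, $\mathbb EZ^2\le K$, and $\log Z$ has a log-concave density. A problem is *$Z$-smoothed* if the net runtime of each configuration $i$ is distributed as $X_iZ$, for some $X_i\in[0,\infty]$ independent of $Z$.

The variables $X_i$ are unrestricted, as is the dependence between configurations. For example, suppose the net runtime on each instance is log-normal, with an instance-dependent shape parameter that is at least $\eta$. Then the problem is $Z$-smoothed for a log-normal $Z$ of shape $\eta$, since the extra variation can be moved into $X_i$.

Let $\mathcal C(Z)$ be the infimum of all $B$ for which some algorithm, on every $Z$-smoothed problem, returns an acceptable configuration within time $B\cdot\mathrm{OPT}_{\delta'}$ with probability at least $1-\zeta$. The algorithm may depend on $Z$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive factors that depend only on $K$, while $O(\cdot)$ hides absolute constants.

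The answer depends on $Z$ through one function. For $v\in(0,1)$, define $z_v$ by $\Pr(Z>z_v)=v$, and let
$$\Psi(v)=\mathbb E(Z-z_v)_+,\qquad\Psi(0)=0.$$
This is the amount by which the mean of $Z$ drops when its top $v$ fraction is capped. It is continuous and strictly increasing. Set
$$\bar\varepsilon=\max\{\varepsilon,g\Psi(\delta)\},\qquad u=\sup\{v<1:g\Psi(v)\le\bar\varepsilon\},\qquad M=\frac{u}{\delta\bar\varepsilon^2}+\frac1{\delta g^2}.$$
Note that $\delta\le u\le1$, that $g\Psi(u)=\bar\varepsilon$ if $u<1$, and that $u=\delta$ if $\bar\varepsilon>\varepsilon$. Theorem 11 states that, for $\delta\le1/(64K)$,
$$\boxed{\ \mathcal C(Z)\asymp nM\log(1/\zeta).\ }$$

To see where $u$ comes from, take $g=\kappa_0=1$. Let a fraction $p$ of the instances have net runtime $Z/p$, and let the others have net runtime zero. Estimating the mean to accuracy $\varepsilon$ takes about $1/(p\varepsilon^2)$ runs, so the adversary wants $p$ small. Without noise it can take $p$ of order $\delta$. With noise, capping lowers the mean by $\Psi(\delta/p)$, and errors of that size are harmless. This slack overtakes $\varepsilon$ at $p=\delta/u$.

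The table gives the order of $M$ for $\delta'=0$ and noise level $\eta\in(0,1]$. Taking $\delta'=\delta/2$ changes only constants. Here $L(v)=xe^{-\eta x}$ with $x=\sqrt{2\log(e/v)}$, so $L(v)\le\sqrt{2\log(e/v)}$ and $L(v)=v^{o(1)}$. The calculations are in Appendix C.

| Noise $Z$ | $\Psi(v)$ for small $v$ | $M$ for $\Psi(\delta)\le\varepsilon\le\eta$ | $M$ for $0\le\varepsilon\le\Psi(\delta)$ |
|---|---|---|---|
| Uniform on $[1-\eta,1+\eta]$ | $\eta v^2$ | $1/(\eta^{1/2}\varepsilon^{3/2}\delta)$ | $1/(\eta^2\delta^4)$ |
| $1-\eta+\eta\,\mathrm{Exp}(1)$ | $\eta v$ | $1/(\eta\varepsilon\delta)$ | $1/(\eta^2\delta^2)$ |
| Log-normal of shape $\eta$ | $\asymp\eta v/L(v)$ | $L(\varepsilon/\eta)/(\eta\varepsilon\delta)$ | $L(\delta)^2/(\eta^2\delta^2)$ |

For $\varepsilon\ge\eta$, all three give $M\asymp1/(\varepsilon^2\delta)$. Thus these noises help only when the requested precision is finer than the noise level. Other admissible distributions give every exponent of $1/\varepsilon$ in $(0,3/2]$.

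## 3 Algorithm

SlacksAndLadders does not estimate any particular capped mean to accuracy $\varepsilon$. For two tail probabilities $\alpha<\beta$, it looks for any number that lies approximately between $\mu(t_\beta)$ and $\mu(t_\alpha)$. By (1), the distance between two quantiles gives a lower bound on the length of this interval. The algorithm measures that distance and samples only until its error fits inside the interval.

Each configuration repeats this task on a ladder of *levels*, with increasing confidence. The target interval of each level lies below that of the previous one. The scheduler always works on the configuration that looks best. Consequently, a configuration that starts its second level keeps the lead until the end, unless one of its estimates is wrong. Only a few configurations pay for the high-confidence levels.

Several ingredients are borrowed. Choosing a cap from a pilot sample comes from CapsAndRuns, and serving the smallest lower bound comes from Kleinberg et al. (2017; 2019). Sizing a sample from an independent variance estimate goes back to Stein (1945); see also Dagum et al. (2000). Levels with summable errors are used to avoid a $\log n$ factor in bandit problems by Even-Dar et al. (2006) and, lazily, by Assadi & Wang (2020).

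Let $\rho=\lceil\log_2n\rceil$, $\delta_0=(\delta+\delta')/2$ and $c_0=1$. For $r=1,\dots,\rho$ and $k\ge1$, set
$$\gamma_r=\frac1{r(r+1)},\qquad \delta_r=\delta_{r-1}+\frac{\gamma_rg\delta}2,\qquad \varepsilon_r=\frac{\gamma_r\varepsilon}4,\qquad c_r=c_{r-1}\frac{1-\varepsilon_r}{1+\varepsilon_r},$$
$$\ell_r=\log\frac{2^{r+7}}\zeta,\qquad N_{r,k}=2^k\left\lceil\frac{100\,\ell_r}{\delta g^2\gamma_r^2}\right\rceil.$$
Since $\sum_r\gamma_r\le1$, we have $\delta/2\le\delta_r\le\delta$ and $c_r\ge1-\varepsilon/2\ge1/(1+\varepsilon)$.

A *batch* consists of $N$ fresh instances, with net runtimes $Q_1,\dots,Q_N$. It is processed in *passes* with timeouts $T=2\kappa_0,4\kappa_0,\dots$. Each pass restarts the unfinished instances, so resuming runs is not required. After every pass except the last one of the batch, the number
$$\frac1{4N}\sum_{j=1}^N\min\{Q_j,T-\kappa_0\}\tag{2}$$
is *reported* to the scheduler. We write $\hat t_x$ for the quantile $t_x$ of the empirical distribution of a batch.

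> **Algorithm 1: SlacksAndLadders**
>
> Create a thread Ladder$(i)$ for every configuration $i$. The *key* of a thread is the largest number it has reported, initially $0$. Make thread 1 current, and repeat:
>
> 1. If some thread has a strictly smaller key than the current one, make a thread with the smallest key current.
> 2. If the current thread has finished level $\rho$, return its configuration.
> 3. Otherwise let it execute one pass, together with the computations and reports that follow the pass.

> **Algorithm 2: The Ladder$(i)$ subroutine**
>
> For *level* $r=1,\dots,\rho$, put $\alpha=\delta_{r-1}$, $\beta=\delta_r$ and $\xi=(\beta-\alpha)/5$. Execute *stages* $k=1,2,\dots$ with $N=N_{r,k}$:
>
> 1. Process a batch until at most $(\alpha+\xi)N$ instances are unfinished. Set $\tau=\hat t_{\beta-\xi}$, $\tau'=\hat t_{\alpha+\xi}$ and $s=\delta(\tau'-\tau)/4$.
> 2. Process a second batch until $T-\kappa_0\ge\tau$ or all instances have finished. Let $\tilde\mu$ and $\tilde\nu$ be the averages of $\min\{Q_j,\tau\}$ and $\min\{Q_j,\tau\}^2$.
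> 3. Go to the next stage unless
> $$2\sqrt{\tilde\nu\ell_r/N}+\tau\ell_r/N\le D,\qquad\text{where }D=s+\varepsilon_r\tilde\mu/2.\tag{3}$$
> 4. Process a third batch as in step 2, and let $\hat\mu$ be its average of $\min\{Q_j,\tau\}$. Report $Y_r=c_{r-1}(\hat\mu+s)/(1+\varepsilon_r)$ and finish level $r$.

## 4 Theoretical Analysis

This section makes no assumption about noise. We show that each report $Y_r$ is likely to fall in its target interval, bound the number of stages, and then account for the total time.

### 4.1 Notation

For $0<t<\infty$, let $f(t)$ be the least number such that $\Pr(x\le Q\le y)\le f(t)(y-x)$ whenever $t\le x\le y\le2t$. Put $f(t)=\infty$ if there is no such number. Define the *tolerance* at $t$ and the *hardness* of the problem by
$$\Delta(t)=\varepsilon\mu(t)+g\delta\min\Big\{t,\frac\delta{f(t)}\Big\},\qquad H=\max_i\ \sup_t\Big(\frac{\nu(t)}{\Delta(t)^2}+\frac t{\Delta(t)}\Big).$$
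The supremum is over all $t\in(0,\infty)$ with $t_\delta\le t\le t_{\delta/2}$. We call these $t$ *relevant*, and an empty supremum is zero. For relevant $t$, (1) gives $t\le2\mu(t)/\delta$. Since also $\nu(t)\le t\mu(t)$, every problem satisfies
$$H\le3/(\delta\varepsilon^2)\qquad\text{if }\varepsilon>0.\tag{4}$$

For each configuration, let $a_r=c_r\mu(t_{\delta_r})$. Then
$$\mu(t_{\delta'})\ge a_0\ge a_1\ge\dots\ge a_\rho\ge\mu(t_\delta)/(1+\varepsilon).\tag{5}$$

### 4.2 Good events

We regard the batches of all stages as drawn in advance, whether or not they are used. A stage with $\tau'=\infty$ never ends. A stage is *good* if the following hold.

- **(G1)** $t_\beta\le\tau\le t_{\alpha+3\xi}$ and $t_{\alpha+2\xi}\le\tau'\le t_\alpha$.
- **(G2)** In each of its three batches, the average of $\min\{Q_j,t_\alpha\}$ is at most $2\mu(t_\alpha)$.
- **(G3)** If $\tau'<\infty$, then $\mu(\tau)/2\le\tilde\mu\le2\mu(\tau)$ and $\nu(\tau)/2\le\tilde\nu\le2\nu(\tau)$.

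A level is *good* if all its stages are good and its first stage satisfying $\tau'<\infty$ and (3), if there is one, has $|\hat\mu-\mu(\tau)|\le D$. Stages and levels that are not good are *bad*.

**Lemma 3.** *Level $r$ of a given thread is bad with probability at most $\zeta_r=2^{-r-3}\zeta$.*

*Proof.* Consider stage $k$, and note that $\xi=\gamma_rg\delta/10$. Let $x\in\{\alpha+\xi,\beta-\xi\}$.

If $\hat t_x>t_{x-\xi}$, then the event $Q>t_{x-\xi}$ has probability at most $x-\xi$ and empirical frequency above $x$. If $\hat t_x<t_{x+\xi}$, then the event $Q\ge t_{x+\xi}$ has probability at least $x+\xi$ and frequency at most $x$. By (T1), each of these four deviations has probability at most $e^{-N\xi^2/(2\delta)}\le e^{-k\ell_r}$. If none occurs, (G1) holds.

Condition (G2) is trivial if $t_\alpha\in\{0,\infty\}$. Otherwise, by (1) and (T1), it fails for each batch with probability at most $e^{-N\delta/6}$. Given a first batch satisfying (G1), the same two facts show that each of the four inequalities in (G3) fails with probability at most $e^{-N\delta/16}$. Both bounds are below $e^{-k\ell_r}$. Hence stage $k$ is bad with probability at most $11e^{-k\ell_r}$.

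Finally, condition on the first two batches of every stage. They determine the first stage satisfying $\tau'<\infty$ and (3), and its third batch is independent of them. If that stage satisfies (G3), then (T2) and (3) give $|\hat\mu-\mu(\tau)|\le D$ with probability at least $1-2e^{-\ell_r}$. The total failure probability is at most
$$2e^{-\ell_r}+11\sum_{k\ge1}e^{-k\ell_r}\le14e^{-\ell_r}\le\zeta_r.\qquad\square$$

### 4.3 Guarantees for the Ladder subroutine

**Lemma 4.** *If level $r$ is good, every report made during it is at most $a_{r-1}$. If it also finishes, then $Y_r\ge a_r$.*

*Proof.* A report of the form (2) is made only when $T-\kappa_0<\tau'\le t_\alpha$. By (G2), it is at most $\mu(t_\alpha)/2\le a_{r-1}$.

In the finishing stage, (G3) gives $|\hat\mu-\mu(\tau)|\le s+\varepsilon_r\mu(\tau)$. By (1) and $\alpha\ge\delta/2$, we also have $\mu(\tau)+2s\le\mu(\tau')\le\mu(t_\alpha)$. Since $\tau\ge t_\beta$,
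$$(1-\varepsilon_r)\mu(t_\beta)\le\hat\mu+s\le(1+\varepsilon_r)\mu(t_\alpha).$$
Multiplying by $c_{r-1}/(1+\varepsilon_r)$ gives $a_r\le Y_r\le a_{r-1}$. $\square$

Assume $H<\infty$, and let $k^*$ be the least $k\ge1$ with $2^k\ge200H\delta g^2$.

**Lemma 5.** *A good stage with $k\ge k^*$ and $\tau'<\infty$ satisfies (3).*

*Proof.* If $\tau=0$, the left side of (3) is zero. Otherwise $\tau$ is relevant. By (G1),
$$\Pr(\tau\le Q\le\tau')\ge(\alpha+3\xi)-(\alpha+2\xi)=\xi,$$
where $Q$ is a fresh net runtime. Thus $\tau'-\tau\ge\min\{\tau,\xi/f(\tau)\}$. Together with (G3), this gives
$$D\ge\frac\delta4\min\Big\{\tau,\frac{\gamma_rg\delta}{10f(\tau)}\Big\}+\frac{\gamma_r\varepsilon\mu(\tau)}{16}\ge\frac{\gamma_r\Delta(\tau)}{40}.$$
On the other hand, $N\ge AH\ell_r/\gamma_r^2$ with $A=2\cdot10^4$. So the left side of (3) is at most
$$3\sqrt{\nu(\tau)\ell_r/N}+\tau\ell_r/N\le\big(3A^{-1/2}+A^{-1}\big)\gamma_r\Delta(\tau)\le\gamma_r\Delta(\tau)/40.\qquad\square$$

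### 4.4 Correctness and runtime

**Theorem 6.** *On every problem with $H<\infty$, with probability at least $1-\zeta$, SlacksAndLadders returns an acceptable configuration in time*
$$O\Big(n\,\mathrm{OPT}_{\delta'}\Big(H+\frac1{\delta g^2}\Big)\log\frac1\zeta\Big).$$

*Proof.* Let $i^*$ attain $\mathrm{OPT}_{\delta'}$, and put $\mu^*=\mathrm{OPT}_{\delta'}-\kappa_0$. Let $E$ be the event that all levels of $i^*$ are good and that level $\rho$ of every thread is good. By Lemma 3, $\Pr(E)\ge1-\zeta/4$.

*Correctness.* On $E$, Lemma 4 and (5) show that the key of $i^*$ never exceeds $\mu^*$. A returned configuration $I$ has a smallest key. Hence its own quantities satisfy $\mu(t_\delta)/(1+\varepsilon)\le a_\rho\le Y_\rho\le\mu^*$, and $I$ is acceptable.

*Cost of a batch.* On $E$, a thread starts a pass only when its key is at most $\mu^*$. Let $T$ be the last timeout used on a batch of size $N$. An instance with runtime $R$ costs at most $3\min\{R,T\}\le6\min\{R,T/2\}$ over all passes. The expression (2) for timeout $T/2$ is at most $\mu^*$: it was reported if $T>2\kappa_0$, and it is zero otherwise. So the batch costs at most
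$$6N(\kappa_0+4\mu^*)\le24N\,\mathrm{OPT}_{\delta'}.$$
It remains to bound the sum of $N_{r,k}$ over all stages entered.

*Late stages.* Put $w_r=2N_{r,k^*}$, so that $\sum_{k\le k^*}N_{r,k}\le w_r$. Since $\ell_r\le r\ell_1$ and $\gamma_r\ge\gamma_1/r^2$,
$$w_r\le r^5w_1,\qquad w_1=O\big((H+1/(\delta g^2))\log(1/\zeta)\big).$$
By Lemma 5, stage $k^*+j$ is entered only if the $j$ independent stages $k^*,\dots,k^*+j-1$ are all bad. This has probability at most $\zeta_r^j$. Thus, for one thread and level, the stages after $k^*$ contribute at most $\sum_{j\ge1}(2\zeta_r)^jw_r/2\le2\zeta_rw_r$ in expectation.

*High levels.* For $r\ge2$, let $B_{i,r}$ be the event that one of the levels $r-1,\dots,\rho$ of thread $i$ is bad. Then $\Pr(B_{i,r})\le4\zeta_r$.

Suppose that thread $i$ starts a pass of level $r$ and $B_{i,r}$ does not occur. At that moment its key is smallest, and it is at least $Y_{r-1}\ge a_{r-1}$. By Lemma 4 and (5), all its later reports are at most $a_{r-1}$. Its key therefore never changes again, and it stays current until the end. This can happen to at most one thread.

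*Total.* The sum of $N_{r,k}$ over the stages entered is thus at most
$$nw_1+\sum_{r\le\rho}w_r+V,$$
where $V$ is the contribution of the stages after $k^*$ plus $\sum_i\sum_{r\ge2}w_r\mathbb 1\{B_{i,r}\}$. We have $\sum_{r\le\rho}w_r\le\rho^6w_1=O(nw_1)$ and
$$\mathbb EV\le6n\sum_r\zeta_rr^5w_1=O(\zeta nw_1).$$
By Markov's inequality, $V=O(nw_1)$ with probability at least $1-\zeta/2$. Intersecting this event with $E$ proves the time bound. Every pass costs at least $\kappa_0$, so the algorithm also terminates. $\square$

## 5 Bounding the Hardness of Noisy Problems

### 5.1 Bounded densities

We begin with a model in which the adversary also chooses the noise, subject only to a density bound, as in Beier & Vöcking (2006). The noise distribution may differ between instances and between configurations.

**Proposition 7.** *Let $\varepsilon>0$ and $\Lambda\ge1$. Suppose that every net runtime has the form $Q=XZ$ where, conditionally on $X$, the variable $Z$ lies in $[1,2]$ and has density at most $\Lambda$. Then*
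$$H\le\frac{6\sqrt{\Lambda/g}}{\delta\varepsilon^{3/2}}.$$

*Proof.* Let $t$ be relevant, $m=\mu(t)$, and $y=t/m\le2/\delta$. The density of $Q$ at $x\in[t,2t]$ is at most
$$\mathbb E\Big[\frac\Lambda X;\ \frac x2\le X\le x\Big]\le\frac{2\Lambda}x\Pr\Big(Q\ge\frac x2\Big)\le\frac{4\Lambda m}{t^2},$$
by Markov's inequality for $\min\{Q,t\}$. As $\delta y/(4\Lambda)\le1$, it follows that $\Delta(t)\ge md$, where $d=\varepsilon+cy^2\le2$ and $c=g\delta^2/(4\Lambda)$. Since $\nu(t)\le ym^2$,
$$\frac{\nu(t)}{\Delta(t)^2}+\frac t{\Delta(t)}\le\frac{3y}{(\varepsilon+cy^2)^2}\le\frac{3\sqrt{\varepsilon/c}}{\varepsilon^2}.$$
For the last step, consider $y\le\sqrt{\varepsilon/c}$ and $y\ge\sqrt{\varepsilon/c}$ separately. $\square$

Uniform noise on $[1,1+1/\Lambda]$ is allowed in this model. So Theorem 11 and the first row of the table show that the resulting runtime bound is optimal in the middle range of $\varepsilon$.

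### 5.2 Admissible noise

Let $Z$ be admissible, with density $\varphi$ and tail $G(y)=\Pr(Z>y)$. Put $v_0=1/(4K)$. By (T3), the function $h(y)=y\varphi(y)/G(y)$ is nondecreasing where $G(y)>0$. The following facts are proved in Appendix B.

**Lemma 8.** *We have $G(1/2)\ge v_0$, and $\Psi(v)\le\sqrt{Kv}$ for all $v$. Moreover, for $0<v\le v_0$ and $z=z_v$:*

*(a) $z\ge1/2$, $vz^2\le K$ and $z\Psi(v)\le K$.*

*(b) $y^2\varphi(y)\le2z^2\varphi(z)$ for $y\ge z$.*

*(c) $\max\{y,1/2\}^2G(y)\ge vz^2/(16K^2)$ for $0\le y\le z$.*

*(d) $\Psi(v)\le96K^3vz/\max\{1,h(z)\}$.*

*(e) $\Psi(xv)\ge x^4\Psi(v)$ for $0\le x\le1$.*

The next lemma shows that no choice of $X$ can make the second moment large without also making the tolerance large.

**Lemma 9.** *If $\delta\le v_0$, every $Z$-smoothed problem has $H\lesssim u/(\delta\bar\varepsilon^2)$.*

*Proof.* If $u>v_0$, then $\bar\varepsilon=\varepsilon>0$ and (4) suffices. So assume $u\le v_0$, in which case $g\Psi(u)=\bar\varepsilon$. Fix a configuration with $Q=XZ$ and a relevant $t$. Put
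$$m=\mu(t),\qquad z=z_u,\qquad W=\min\{X,2t\},\qquad\lambda=\frac{\delta t}{uzm}.$$
We have
$$\tfrac12W\,\mathbb 1\{Z>\tfrac12\}\le\min\{Q,t\}\le W\max\{Z,\tfrac12\}.$$
By independence, $\mathbb EW\le8Km$ and $\nu(t)\le2K\,\mathbb EW^2$.

*The second moment.* If $X\le t/z$, then $W^2\le(t/z)W$. If $X>t/z$, then $y=t/X<z$, and Lemma 8(c) gives
$$W^2=\frac{t^2}{\max\{y,1/2\}^2}\le\frac{16K^2t^2}{uz^2}\,G(t/X).$$
Since $\mathbb E\,G(t/X)=\Pr(Q>t)\le\delta$, we obtain
$$\nu(t)\lesssim\frac{tm}z+\frac{\delta t^2}{uz^2}=\frac{um^2}\delta(\lambda+\lambda^2).\tag{6}$$

*The density.* Fix $x\in[t,2t]$ and write $y=x/X$. The density of $Q$ at $x$ equals $x^{-1}\mathbb E[y\varphi(y);\,0<X<\infty]$.

Where $y\le z$, we have $y\varphi(y)\le h(z)G(y)$. This part contributes at most $h(z)\Pr(Q>x)\le h(z)\delta$ to the expectation.

Where $y>z$, we have $X<2t/z\le4t$, and so $X\le2W$. By Lemma 8(b) and the identity $z\varphi(z)=uh(z)$,
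$$y\varphi(y)\le\frac{2z\,u\,h(z)X}{x}\le\frac{4z\,u\,h(z)W}t.$$
This part contributes at most $32Kh(z)\delta/\lambda$. Altogether,
$$f(t)\lesssim\frac{h(z)\delta}t\cdot\frac{1+\lambda}\lambda.$$

*The tolerance.* Using this bound, the identity $\delta t=\lambda uzm$, and Lemma 8(d), we get
$$g\delta\min\Big\{t,\frac\delta{f(t)}\Big\}\gtrsim\frac{g\,uz}{\max\{1,h(z)\}}\cdot\frac{m\lambda^2}{1+\lambda}\gtrsim\bar\varepsilon m\,\frac{\lambda^2}{1+\lambda}.$$
We claim that
$$\Delta(t)\gtrsim\bar\varepsilon m(1+\lambda).\tag{7}$$
If $\bar\varepsilon=\varepsilon$, this follows from $1+\lambda^2/(1+\lambda)\ge(1+\lambda)/2$. Otherwise $u=\delta$. Then (6) and $\nu(t)\ge m^2$ force $\lambda\gtrsim1$, so $\lambda^2/(1+\lambda)\gtrsim1+\lambda$, and (7) holds again.

Now (6) and (7) give $\nu(t)/\Delta(t)^2\lesssim u/(\delta\bar\varepsilon^2)$. Also, $z\bar\varepsilon\le z\Psi(u)\le K$ by Lemma 8(a), and therefore
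$$\frac t{\Delta(t)}\lesssim\frac{uz}{\delta\bar\varepsilon}\le\frac{Ku}{\delta\bar\varepsilon^2}.\qquad\square$$

## 6 Lower Bounds

### 6.1 A matching bound for every algorithm

We use the change-of-measure argument of Mannor & Tsitsiklis (2004). As in the noiseless setting of Kleinberg et al. (2017), the difficulty comes from rare hard instances. Their frequency must now be tuned to the noise.

Rescale time so that $\kappa_0=1$, and fix $b\in(0,\infty]$. A configuration has *type $p$* if its net runtime is $XZ$, where $X=b$ with probability $p$ and $X=0$ otherwise. Write $\mathrm{kl}$ for the relative entropy between Bernoulli distributions, and recall that $\mathrm{kl}(q,p)\le(q-p)^2/(p(1-p))$.

**Lemma 10.** *Let $p,q\in(0,1)$. Suppose that $R^{\delta'}(\text{type }p)\le2$ and $R^\delta(\text{type }q)>(1+\varepsilon)R^{\delta'}(\text{type }p)$. Then*
$$\mathcal C(Z)\ge\frac{(n-1)\log(1/\zeta)}{12\,\mathrm{kl}(q,p)}.$$

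*Proof.* In problem $P_0$, all configurations have type $q$. Problem $P_i$ is the same except that $i$ has type $p$. In all these problems, the runtimes of different configurations on an instance are independent. In $P_i$, only $i$ is acceptable, and $\mathrm{OPT}_{\delta'}\le2$.

Take an algorithm that achieves the bound $B$ in the definition of $\mathcal C(Z)$. Runs with timeout below $1$ reveal nothing. Say that a configuration–instance pair is *opened* when it is first run with timeout at least $1$. Opening a pair costs at least one unit of time. All runs on the pair can be simulated from one Bernoulli sample and an independent copy of $Z$.

Halt the algorithm without output if it is about to open more than $2B$ pairs. Under $P_i$, it still returns $i$ with probability at least $1-\zeta$. Under $P_0$, at least $n-1$ configurations are each returned with probability at most $1/2$. For such an $i$, let $n_i$ be the number of opened pairs involving $i$. By (T4) and $\zeta\le1/8$,
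$$\mathbb E_0[n_i]\,\mathrm{kl}(q,p)\ge\mathrm{kl}(\tfrac12,1-\zeta)\ge\tfrac12\log\tfrac1{4\zeta}\ge\tfrac16\log\tfrac1\zeta.$$
Sum over these $i$ and use $\sum_in_i\le2B$. $\square$

**Theorem 11.** *For every admissible $Z$ and all $n\ge2$, $\varepsilon\in[0,1/3]$, $0\le\delta'<\delta\le1/(64K)$ and $\zeta\in(0,1/8]$,*
$$\mathcal C(Z)\asymp n\Big(\frac u{\delta\bar\varepsilon^2}+\frac1{\delta g^2}\Big)\log\frac1\zeta.$$
*SlacksAndLadders attains the upper bound without knowing $Z$ or $K$.*

*Proof.* The upper bound is Theorem 6 combined with Lemma 9. We prove the lower bound one term at a time.

*The first term.* Set
$$v=\min\{16u,v_0\},\qquad p=\delta/v,\qquad b=1/p,\qquad x=5\varepsilon+9g\Psi(v),\qquad q=(1+x)p.$$
Since $u\ge\delta$ and $v_0\ge16\delta$, we have $p\le1/16$. Since $0<\Psi(v)\le1/2$, we have $0<x<7$ and $q<1/2$.

For type $\pi\in\{p,q\}$ and $0<\alpha<\pi$, the quantile is $t_\alpha=z_{\alpha/\pi}/p$. Hence
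$$R^\alpha(\text{type }\pi)=1+\frac\pi p\big(1-\Psi(\alpha/\pi)\big),$$
and this formula also holds for $\alpha=0$. By monotonicity of $\Psi$,
$$R^\delta(\text{type }q)\ge1+(1+x)(1-\Psi(v))\ge2-\Psi(v)+x/2.$$
Next, $R^{\delta'}(\text{type }p)=2-\Psi((1-g)v)\le2$. By Lemma 8(e) and $(1-g)^4\ge1-4g$,
$$(1+\varepsilon)R^{\delta'}(\text{type }p)\le2-\Psi(v)+4g\Psi(v)+2\varepsilon<2-\Psi(v)+x/2.$$
So Lemma 10 applies, with $\mathrm{kl}(q,p)\le2px^2$.

If $v\le u$, then $g\Psi(v)\le\bar\varepsilon$. If $v>u$, Lemma 8(e) gives $g\Psi(v)\le16^4g\Psi(u)=16^4\bar\varepsilon$. In both cases $x=O(\bar\varepsilon)$. Also $v\ge u/(4K)$. Therefore $\mathrm{kl}(q,p)\lesssim\delta\bar\varepsilon^2/u$, which yields the first term.

*The second term.* If $g\le1/2$, take $b=\infty$, $p=\delta'$ and $q=(1+g)\delta$. Then $R^{\delta'}(\text{type }p)=1$, $R^\delta(\text{type }q)=\infty$, and $\mathrm{kl}(q,p)\le16g^2\delta$. Lemma 10 yields the second term.

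If $g>1/2$, the second term is at most $4/\delta$. This is at most $4K$ times the first term, because $\bar\varepsilon^2\le Ku$. Indeed, $\bar\varepsilon=g\Psi(u)\le\sqrt{Ku}$ if $u<1$, and $\bar\varepsilon\le1$ always. $\square$

The same constructions work without noise, with $Z\equiv1$, $\Psi\equiv0$, $K=u=1$ and $\varepsilon>0$. Together with (4) and Theorem 6, they give the rate $M=1/(\delta\varepsilon^2)+\delta/(\delta-\delta')^2$ on unrestricted problems. So the cost of competing with $\mathrm{OPT}_{\delta'}$ for an arbitrary $\delta'<\delta$ is determined both with and without noise.

### 6.2 LeapsAndBounds does not benefit from noise

The improvement cannot be obtained by a sharper analysis of LeapsAndBounds. The following statement is proved in Appendix D.

**Proposition 12.** *For every admissible $Z$, $\varepsilon\in(0,1/3)$ and $\delta\le1/(64K)$, there is a $Z$-smoothed problem on which LeapsAndBounds, with or without its empirical Bernstein stopping rules, uses time at least*
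$$\frac{n\,\mathrm{OPT}}{384K\varepsilon^2\delta}$$
*with probability at least $1-2K\varepsilon$.*

For example, under exponential noise and for small $\varepsilon\ge\delta$, LeapsAndBounds is slower than SlacksAndLadders on this problem by a factor $\Omega(1/\varepsilon)$, for fixed $\zeta$.

## 7 Conclusions and Future Work

The worst-case rate $1/(\varepsilon^2\delta)$ relies on hard instances that all take almost the same time. Once runtimes are perturbed, the optimal rate is set by the upper tail of the noise through the function $\Psi$. A single algorithm attains it for every admissible noise distribution, and no algorithm does better by more than a constant factor.

Our constants are large and grow polynomially with $K$, and we have not evaluated the algorithm experimentally. The lower bounds are minimax statements, and their hard problems have $\mathrm{OPT}_{\delta'}$ of order $\kappa_0$. It remains to combine the slack used here with gap-dependent bounds, and to find the optimal rate for noise of infinite variance.

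## A Standard Facts

Let $\bar U_N$ be the average of $N$ independent copies of a random variable $U$ with mean $m$.

**(T1) Chernoff bounds.** If $U\in[0,1]$, then $\Pr(\bar U_N>2m)\le e^{-Nm/3}$ and $\Pr(\bar U_N<m/2)\le e^{-Nm/8}$. For $0\le x<y\le1$, the quantity $e^{-N(y-x)^2/(2y)}$ bounds $\Pr(\bar U_N\ge y)$ if $m\le x$, and bounds $\Pr(\bar U_N\le x)$ if $m\ge y$.

**(T2) Bernstein's inequality.** If $U\in[0,\tau]$, then with probability at least $1-2e^{-\ell}$,
$$|\bar U_N-m|\le\sqrt{2\,\mathbb E[U^2]\,\ell/N}+\tau\ell/N.$$

**(T3) Log-concavity** (Bagnoli & Bergstrom, 2005). If a distribution function $F$ has a log-concave density $F'$, then $F$ and $1-F$ are log-concave. Hence $F'/F$ is nonincreasing and $F'/(1-F)$ is nondecreasing, where defined.

**(T4) Change of measure** (Kaufmann et al., 2016, Lemma 1). Suppose a randomized procedure adaptively draws a bounded number of samples from Bernoulli sources, $n_i$ of them from source $i$. Suppose $P_0$ and $P_i$ differ only in that source $i$ has mean $q$ under $P_0$ and mean $p$ under $P_i$. Then $\mathbb E_0[n_i]\,\mathrm{kl}(q,p)\ge\mathrm{kl}(P_0(\mathcal E),P_i(\mathcal E))$ for every event $\mathcal E$ determined by the procedure's history.

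**(T5) Maximal inequality.** Sample means form a reverse martingale, so
$$\Pr\Big(\sup_{j\ge j_0}|\bar U_j-m|>x\Big)\le\frac{\mathrm{Var}(U)}{j_0x^2}.$$

## B Proof of Lemma 8

The Paley–Zygmund inequality gives $G(1/2)\ge1/(4K)$. The Cauchy–Schwarz inequality gives $\Psi(v)\le\mathbb E[Z;Z>z_v]\le\sqrt{Kv}$.

(a) We have $G(1/2)\ge v$, so $z\ge1/2$. Markov's inequality gives $vz^2\le K$. The last claim follows from $z(Z-z)_+\le Z^2$.

(b) The function $w\mapsto e^{2w}\varphi(e^w)$ is $e^w$ times the density of $\log Z$. It is therefore log-concave, and it integrates to $\mathbb EZ=1$. Its distribution function at $\log z$ equals $\mathbb E[Z;Z\le z]\ge1-\sqrt{Kv}\ge1/2$. By (T3), its value at any $w\ge\log z$ is at most twice its value at $\log z$.

(c) By (T3), $y^2G(y)$ is log-concave as a function of $\log y$. Its minimum over $[1/2,z]$ is thus attained at an endpoint, and is at least $\min\{1/(16K),vz^2\}\ge vz^2/(16K^2)$ by (a). For $y<1/2$, use $G(y)\ge G(1/2)$.

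(d) Write $h=h(z)$. The derivative of $-\log G(y)$ with respect to $\log y$ is $h(y)$.

If $h\ge3/2$, then $G(y)\le v(z/y)^h$ for $y\ge z$. Hence
$$\Psi(v)=\int_z^\infty G(y)\,dy\le\frac{vz}{h-1}\le\frac{3vz}h.$$

If $h<3/2$, then $y^{3/2}G(y)$ is nondecreasing on $[1/2,z]$, which gives $v^2z^3\ge1/(128K^2)$. Dividing by $vz^2\le K$ gives $vz\ge1/(128K^3)$. Hence
$$\Psi(v)\le\tfrac12\le64K^3vz\le96K^3vz/\max\{1,h\}.$$

(e) Substituting $w=G(y)$ in the integral for $\Psi$ gives $\Psi(v)=\int_0^vw/\varphi(z_w)\,dw$. By (b), $\varphi(z_w)\le2\varphi(z_v)$ for $w\le v$. Therefore
$$\Psi(v)\ge\frac{v^2}{4\varphi(z_v)}=\frac{v\Psi'(v)}4.\tag{8}$$
It follows that $\Psi(v)/v^4$ is nonincreasing on $(0,v_0]$. $\square$

## C Rates for Specific Noise Distributions

Let $g=1$. As shown in the proof of Theorem 11, the first term of $M$ then dominates. Thus $M\asymp u/(\delta\varepsilon^2)$ for $\varepsilon\ge\Psi(\delta)$, and $M\asymp\Psi(\delta)^{-2}$ otherwise. In each example below, $e^w\varphi(e^w)$ is log-concave by inspection. For the three rows of the table we may take $K=3$.

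For uniform noise, $\Psi(v)=\eta v^2$. For shifted exponential noise, $\Psi(v)=\eta v$. In the middle range these give $u=\sqrt{\varepsilon/\eta}$ and $u=\varepsilon/\eta$, respectively.

For log-normal noise, $z_v=\exp(\eta x_v-\eta^2/2)$, where $x_v$ is the upper $v$-quantile of the standard normal distribution. For $v\le v_0$, Lemma 8(d) and (8) give $\Psi(v)\asymp v^2/\varphi(z_v)$. In this range, $v\asymp e^{-x_v^2/2}/x_v$ and $x_v=\sqrt{2\log(e/v)}+O(1)$. Therefore
$$\Psi(v)\asymp\eta vz_v/x_v\asymp\eta v/L(v).$$
In the middle range with $u\le v_0$, this gives $u\asymp(\varepsilon/\eta)L(u)$. Since $|\log L(u)|=O(\sqrt{\log(e/u)})$, the numbers $\sqrt{\log(e/u)}$ and $\sqrt{\log(e\eta/\varepsilon)}$ differ by $O(1)$. Hence $L(u)\asymp L(\varepsilon/\eta)$. If instead $u>v_0$, then $\varepsilon\asymp\eta$, and the same formula holds.

Finally, let $y_0$ be chosen so that $\mathbb EZ=1$ in the next two examples.

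- The Pareto tail $G(y)=(y_0/y)^\omega$ for $y\ge y_0$, with $\omega>2$, has $\Psi(v)\propto v^{1-1/\omega}$. The exponent of $1/\varepsilon$ in $M$ is $(\omega-2)/(\omega-1)$.
- The tail $G(y)=(1-y/y_0)^\omega$ on $[0,y_0]$, with $\omega\ge1$, has $\Psi(v)\propto v^{1+1/\omega}$. The exponent is $(\omega+2)/(\omega+1)$.

Together with the exponential distribution, these cover every exponent in $(0,3/2]$.

## D Proof of Proposition 12

Take $\kappa_0=1$, and let all configurations have the same runtime on every instance. With probability $2\delta$ it is $1+Z/\delta$, and otherwise it is $1$. Then $\mathrm{OPT}=3$. LeapsAndBounds uses one list of instances for all configurations, so it treats them identically. It suffices to show that, in its last phase, each configuration is run on at least $1/(128K\varepsilon^2\delta)$ instances.

We recall the relevant parts of Algorithms 1–3 of Weisz et al. (2018). The last phase has a guess $\theta\ge16/7$ and a cap $\tau=4\theta/(3\delta)\ge3/\delta$. It stops after the first $j$ instances of the list, whose $\tau$-capped runtimes have mean $\bar Q<\theta$ and empirical variance $\hat\sigma^2$. Either $j\ge44/(\varepsilon^2\delta)$, and we are done, or the Bernstein stopping rule was triggered. That rule implies
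$$\sqrt{2\hat\sigma^2/j}+3\tau/j\le2\varepsilon\bar Q/3.$$
Consequently $j\ge j_0:=6/(\varepsilon\delta)$ and $j\ge9\hat\sigma^2/(2\varepsilon^2\bar Q^2)$.

Call an instance *short* if its runtime is $1$, and *long* if its runtime exceeds $1+1/(2\delta)$. By Lemma 8, an instance is long with probability at least $\delta/(2K)$. Consider the following three statements about all prefixes of the list of length at least $j_0$.

1. The fraction of long instances is at least $\delta/(4K)$.
2. The fraction of short instances is at least $1/2$.
3. The average uncapped runtime is at most $4$.

By (T5), they fail with probabilities at most $4K\varepsilon/3$, $\varepsilon/3$ and $K\varepsilon/3$, respectively. The last bound uses that the variance of the runtime is at most $2K/\delta$. So all three hold with probability at least $1-2K\varepsilon$.

The empirical variance is $j^{-2}$ times the sum of squared differences over unordered pairs. Counting only pairs of one long and one short instance gives
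$$\hat\sigma^2\ge\frac\delta{4K}\cdot\frac12\cdot\frac1{4\delta^2}=\frac1{32K\delta}.$$
Since $\bar Q\le4$, we conclude that $j\ge9/(1024K\varepsilon^2\delta)\ge1/(128K\varepsilon^2\delta)$. $\square$
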